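# What Variational Inference Learns About a Stick-Breaking Beta Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-sample behavior of the hyperparameters that optimize the mean-field objective for the stick-breaking beta process. Given $N$ samples from the model, with the features observed and their number known, the learned concentration goes to zero like $(\ln N)^{-1/2}$ and the learned mass diverges like $(\ln N)^{1/2}$. Their product, the rate at which new features appear, converges to a universal fraction of its true value. We prove that this fraction lies in $[4/9,2/3)$; numerically it is about $0.49$. Adding unused atoms does not remove the error. Keeping the same objective but giving each atom one joint variational factor makes the product consistent.

## 1. Introduction

The beta process (Hjort, 1990; Thibaux & Jordan, 2007) is a prior for latent feature models with a concentration $\alpha$ and a mass $\gamma$. Its stick-breaking construction (Paisley et al., 2010) produces atoms in rounds. Paisley, Carin & Blei (2011) wrote each weight as $Ve^{-T}$ and derived a variational algorithm with separate factors for $V$, $T$ and the round. The algorithm learns $\alpha$, $\gamma$ and the number of occupied rounds. We ask whether the optimum of its objective gets them right when the model is correct.

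Later theory for this construction has mainly concerned the error from making the prior finite (Paisley et al., 2012; Campbell et al., 2019; Nguyen et al., 2024). Roychowdhury & Kulis (2015) carried the factorization over to gamma processes, and Shah et al. (2015) compared variational families for beta processes empirically. We know of no previous analysis of the learned hyperparameters.

Variational Bayes is consistent in regular parametric models under suitable conditions (Wang & Blei, 2019), though parametric counterexamples exist (Westling & McCormick, 2019). The idea closest to ours is due to Turner & Sahani (2011), who observed that variational learning favors parameters at which the bound is tight. Logarithmic terms in the variational free energy have been analyzed for singular models of fixed dimension (Watanabe & Watanabe, 2006; Bhattacharya et al., 2020), and Pham et al. (2026) obtain limit laws for overfitted finite mixtures. In our setting the dimension grows with $N$. Each feature adds a logarithmic loss that depends on $\alpha$, and together these losses outweigh the likelihood.

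Our main result is a scaling limit for the optimizer, with sharp constants (Theorem 1). We then show that $\alpha$ collapses even when the objective is evaluated without approximation (Theorem 2), and that merging each atom's factors restores consistency of $\alpha\gamma$ (Theorem 3). Proofs are in the appendix.

## 2. The Stick-Breaking Beta Process

### 2.1. Rounds and Weights

Round $r=1,2,\dots$ contains $C_r\sim\mathrm{Poisson}(\gamma)$ atoms. An atom $k$ in round $d_k$ has weight

$$\pi_k=V_ke^{-T_k},\qquad V_k\sim\mathrm{Beta}(1,\alpha),\qquad T_k\sim\mathrm{Gamma}(d_k-1,\alpha), \tag{1}$$

where $T_k=0$ if $d_k=1$. Gamma distributions are written with shape and rate. The weights form a Poisson process with intensity $\alpha\gamma\,\pi^{-1}(1-\pi)^{\alpha-1}d\pi$ (Paisley et al., 2012). Each of $N$ samples has feature $k$ independently with probability $\pi_k$.

### 2.2. Feature Counts

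We draw data with true values $\alpha_0,\gamma_0>0$ and observe the binary feature matrix. Put $\theta=\alpha_0\gamma_0$ and $L=\ln N$. Let $n_1\ge\dots\ge n_{K_+}\ge1$ be the nonzero column sums, and define

$$s_k=\ln n_k,\qquad t_k=\ln(N/n_k)=L-s_k .$$

**Lemma 1** *Almost surely there is a $\kappa>0$ such that, as $N\to\infty$,*

$$\frac{K_+}{L}\to\theta,\qquad \max_{k\le K_+}\Big|\frac{t_k}{L}-\frac{k}{K_+}\Big|\to0,\qquad t_k\ge\kappa k\ \text{ for all }k\le K_+\text{ and large }N. \tag{2}$$

Our theorems hold for every data sequence satisfying (2).

We use the priors $\alpha\sim\mathrm{Gamma}(a_1,a_2)$ and $\gamma\sim\mathrm{Gamma}(b_1,b_2)$. By (2), $\theta$ is a function of the infinite data sequence. Martingale convergence therefore shows that, for Lebesgue-almost every $(\alpha_0,\gamma_0)$, the exact posterior mean of $\alpha\gamma$ converges almost surely to $\theta$. The exact posterior means of $\alpha$ and $\gamma$ converge to positive finite limits.

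## 3. The Variational Problem

### 3.1. Variational Families and Objective

The algorithm keeps $K$ atoms and $R$ rounds. We assume throughout that

$$K_+\le K=O(L),\qquad L\lesssim R\le L^{O(1)}.$$

This covers the orders of magnitude suggested by the truncation bound of Paisley et al. (2011). Atoms with $k>K_+$ have $n_k=0$, and we call them *spare*.

The *mean-field family* consists of the distributions

$$Q=q(\alpha)q(\gamma)\prod_{k=1}^Kq(d_k)q(V_k)q(T_k).$$

Here $q(V_k)$ is beta, $q(d_k)=\varphi_k$ is any distribution on $\{1,\dots,R\}$, and the other factors are gamma. The variable $T_k$ is present only when $d_k>1$. The *merged family* replaces $q(V_k)q(T_k)$ by an unrestricted $q(V_k,T_k\mid d_k)$.

Let $\ell_k(\pi)=\pi^{n_k}(1-\pi)^{N-n_k}$, $C_r=\#\{k:d_k=r\}$ and $D=\max_kd_k$. The objective is

$$\begin{aligned}\mathcal L(Q)={}&\sum_{k=1}^K\mathbb E\ln\frac{\ell_k(\pi_k)\,p(V_k,T_k\mid d_k,\alpha)}{q(d_k,V_k,T_k)}\\&+\mathbb E\Big[K\ln\gamma-\gamma D-\sum_r\Psi(C_r)\Big]-\mathrm{KL}_\alpha-\mathrm{KL}_\gamma,\end{aligned}\tag{3}$$

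where $\mathrm{KL}_\alpha$ and $\mathrm{KL}_\gamma$ are the divergences of $q(\alpha)$ and $q(\gamma)$ from their priors.

With $\Psi(c)=\ln c!$, this is equation (10) of Paisley et al. (2011). They use Markov's inequality with an exponent $p$ to replace $\ln c!$ by $\Psi(c)=\xi c^p$, choosing $p=2$ and $\xi\approx0.9375$. We allow any $p>1$ and $\xi>0$. We evaluate $\mathbb E\ln(1-\pi_k)$ exactly, which amounts to summing their Taylor series in full.

A *fit* is a member $Q$ of the family such that $\mathcal L(Q)\ge\sup\mathcal L-1$, and such that $q(\gamma)$ and each $\varphi_k$ are optimal given the other factors. Every global maximizer is a fit. Fits always exist: start from a near-maximizer, substitute the optimal $q(\gamma)$, and maximize over the compact set of $\varphi_{1:K}$.

Write $\hat\alpha,\hat\gamma,\hat D$ for means under $Q$. Then $\mathbb E_Q[\alpha\gamma]=\hat\alpha\hat\gamma$, and a fit satisfies

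$$\hat\gamma=\frac{K+b_1}{\hat D+b_2}. \tag{4}$$

### 3.2. Separating the Atoms

Let $B_k$ be the beta function $B(n_k,N-n_k)$, with $B_k=1$ for spare atoms. Define the cost of atom $k$ in round $r$ by

$$G_k(r)=\ln B_k-\mathbb E[\ln\ell_k(\pi_k)\mid d_k=r]+\mathrm{KL}\big(q(V_k,T_k\mid r)\,\|\,p(V_k,T_k\mid r,\hat\alpha)\big).$$

Put $\Delta=\ln\hat\alpha-\mathbb E\ln\alpha\ge0$. The coefficient of $\ln\alpha$ in $\ln p(V,T\mid d,\alpha)$ is $d$. Hence $\mathcal F=\sum_k\ln B_k-\mathcal L$ satisfies

$$\begin{aligned}\mathcal F&=\sum_{k,r}\varphi_k(r)\{G_k(r)+\ln\varphi_k(r)\}+\sum_r\mathbb E\Psi(C_r)+\mathcal R,\\ \mathcal R&=\Delta\sum_k\mathbb Ed_k+\hat\gamma\hat D-K\,\mathbb E\ln\gamma+\mathrm{KL}_\alpha+\mathrm{KL}_\gamma.\end{aligned}\tag{5}$$

### 3.3. The Cost of One Atom

In this subsection we drop the index $k$ and write $\alpha$ for $\hat\alpha$. Let

$$I(y,z)=y\ln(y/z)-y+z,$$

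extended to $[0,\infty)^2$ by lower semicontinuity. Poisson probabilities satisfy $\mathrm{Poi}(j;z)\le e^{-I(j,z)}$. The first lemma applies to both families.

**Lemma 2** *If $n=0$, then $G(r)\ge0$. If $n\ge1$, let $\pi\sim\mathrm{Beta}(n,N-n)$ and $V\sim\mathrm{Beta}(1,\alpha)$ be independent, put $S=\ln(V/\pi)$, and define*

$$w(1)=\mathbb E[\pi(1-\pi)^\alpha],\qquad w(r)=\mathbb E\big[(1-\pi)\,\mathrm{Poi}(r-2;\alpha S);\,S>0\big]\quad(r\ge2).$$

*Then $G(r)\ge-\ln(\alpha w(r))$, and equality is attainable in the merged family. Moreover $\sum_rw(r)\le1$, $w(1)\le e^{-t}$, and*

$$w(r)\le\max_{0\le\tau\le u}e^{-I(r-2,\alpha\tau)}+Ne^{-u}\qquad(r\ge2,\ u>0). \tag{6}$$

In particular $G^+(r):=G(r)+\ln(1+\alpha)$ is nonnegative, and $G^+(1)\ge t$ when $n\ge1$. The next two lemmas give the cost of making $V$ and $T$ independent.

**Lemma 3** *Let $n\ge L^4$, $r\ge2$ and $\alpha>0$. For every product $q(V)q(T)$ there is a $\tau\ge0$ with $t-6\le\tau\le t+3L^2/\sqrt n$ such that*

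$$G^+(r)\ge\min\Big\{\frac s2,\ \frac{\alpha s}{2}+I(r-2,\alpha\tau)\Big\}-O(\ln L).$$

*The implied constant is absolute.*

**Lemma 4** *Let $1/L\le\alpha\le1$ and $2\le r=O(L)$. If $n\ge1$, there are a beta $q(V)$ and a gamma $q(T)$ with*

$$G(r)\le\frac{\alpha s}{2}+I(r-2,\alpha t)+O(\ln L).$$

*If $n=0$ and $r-2\ge2\alpha L$, there are such factors with $G(r)=O(\ln L)$.*

The term $\alpha s/2$ has a simple origin. The data determine $\ln V-T$ to precision $n^{-1/2}$, so a product distribution must fix both variables to that precision. For $\alpha<1$ the cheapest place to fix $V$ is next to 1, where an interval of this length has prior probability about $n^{-\alpha/2}$.

## 4. The Learned Hyperparameters

Informally, the terms $\alpha s_k/2$ sum to about $\alpha\theta L^2/4$ and push $\alpha$ down. A small $\alpha$ crowds the features into about $\alpha L$ rounds, at a penalty of order $L^p/(\alpha L)^{p-1}$. The two costs balance at $\alpha\asymp L^{-1/p}$. We now make this precise.

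### 4.1. A Limiting Problem

For $a\ge0$ and a probability density $\rho$ on $(0,\infty)$ with distribution function $F$, define

$$J(a,\rho)=\frac a4+\int_0^1I\big(F^{-1}(x),ax\big)\,dx+\int_0^\infty\rho(y)^p\,dy. \tag{7}$$

This functional depends on $p$ alone.

**Lemma 5** *$J$ has a unique minimizer $(A_p,\rho_p)$. The density $\rho_p$ is bounded and nonincreasing, and its support is a bounded interval $[0,Y_p]$. On that interval $p(\rho_p^{p-1})'(y)=\ln(A_pF(y)/y)$. Also $\rho_p(Y_p)=0$, the mean of $\rho_p$ is $3A_p/4$, and*

$$\frac{4(p-1)}{3(2p-1)}\ \le\ c_p:=\frac{A_p}{Y_p}\ <\ \frac23 .$$

For $p=2$, solving the differential equation by power series gives $A_2\approx1.39$, $Y_2\approx2.86$ and $c_2\approx0.49$. These numerical values are not certified, and no proof uses them.

### 4.2. The Mean-Field Optimum

**Theorem 1** *Let $\Psi(c)=\xi c^p$ and $\Lambda=\xi^{1/p}K_+^{1-1/p}$. Every sequence of mean-field fits has the following properties.*

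*(i) $\hat\alpha\sim A_p\Lambda/L$. For a uniformly chosen $k\le K_+$, the law of $d_k/\Lambda$ converges weakly to $\rho_p$.*

*(ii) $\limsup\hat\alpha\hat\gamma\le c_p\theta$. If $\liminf K/K_+>1$, then $\hat\alpha\hat\gamma\to0$.*

*(iii) If $K=K_+$, then $\hat D\sim Y_p\Lambda$, $\hat\gamma\sim K/(Y_p\Lambda)$ and $\hat\alpha\hat\gamma\to c_p\theta$.*

For the published exponent $p=2$ and $K=K_+$, the theorem says that

$$\hat\alpha\sim A_2\sqrt{\frac{\xi\theta}{\ln N}},\qquad\hat\gamma\sim\frac1{Y_2}\sqrt{\frac{\theta\ln N}{\xi}},\qquad\hat D\sim Y_2\sqrt{\xi\theta\ln N}.$$

The true features extend over at least $(1-o(1))\alpha_0\ln N$ rounds, since a round holds $\gamma_0$ atoms on average. The order of $\hat\alpha$ is set by the exponent chosen in Markov's inequality. The factor $c_p$ does not depend on the true parameters, the priors or $\xi$.

### 4.3. Changing the Objective or the Family

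Removing the approximation to the factorial makes $\alpha$ collapse faster.

**Theorem 2** *Suppose that $0\le\Psi(c)\le c\ln(1+c)$, as holds for $\Psi(c)=\ln c!$ and for $\Psi=0$. Then mean-field fits satisfy $\hat\alpha=O(\ln\ln N/\ln N)$.*

Merging the factors within each atom corrects the growth rate, even though the approximation is kept.

**Theorem 3** *Let $\Psi(c)=\xi c^p$, $K=K_+$ and $R\ge L^2$. Then merged fits satisfy $\hat\alpha\hat\gamma\to\theta$.*

Theorem 1 also covers $R\ge L^2$. With the same data, priors, truncations and objective, the limit is therefore $c_p\theta$ for one family and $\theta$ for the other.

## 5. Conclusion

Separating $V$ from $T$ adds a cost that dominates hyperparameter learning in the stick-breaking beta process. We have found the resulting limit and shown that one joint factor per atom recovers the feature growth rate.

The results concern global and near-global optima, and do not cover every local optimum of coordinate ascent. They extend to a latent feature matrix with a point-mass variational factor whenever the fitted matrix satisfies (2). Theorem 3 concerns only the product $\alpha\gamma$. All scales are logarithmic in $N$, and we make no claim about accuracy at a given sample size.

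## Appendix

Throughout, $N$ is large. Implied constants may depend on the fixed parameters and on the data sequence, but not on $N$, $k$ or $Q$.

### A1. Proof of Lemma 1

The numbers of new features in successive samples are independent Poisson variables with means $\theta/(\alpha_0+i)$, $i\ge0$. The strong law gives $K_+/L\to\theta$.

The number of weights above $e^{-u}$ is a Poisson counting process in $u$ with mean $\theta u+O(1)$. The decreasingly ordered weights therefore satisfy $-\ln\pi_{(k)}\sim k/\theta$, and $\pi_{(1)}<1$. Condition on the weights and fix $\eta\in(0,1/2)$.

There are $O(L)$ weights above $N^{-4}$. By Bernstein's inequality, each violates $|n-N\pi|\le\eta N\pi+N^\eta$ with probability at most $2\exp(-c_\eta N^\eta)$. The other weights sum to at most $N^{-3}\sum_k\pi_{(k)}^{1/4}$, so the probability of observing any of them is $O(N^{-2})$. By Borel–Cantelli and sorting, eventually

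$$(1-\eta)N\pi_{(k)}-N^\eta\le n_k\le(1+\eta)N\pi_{(k)}+N^\eta\quad\text{for all }k.$$

Thus $t_k=k/\theta+o(L)$ uniformly for $k\le(1-2\eta)\theta L$. Since $t_k$ is nondecreasing and at most $L$, letting $\eta\downarrow0$ gives the second claim.

For the third, choose $0<\kappa<1/(5\theta)$ with $\pi_{(k)}\le e^{-2\kappa k}$ for all $k$. Then choose $\eta$ with $1+2\eta\le e^\kappa$. Eventually $N^{\eta-1}\le\eta e^{-2\kappa K_+}$, so $e^{-t_k}\le(1+2\eta)e^{-2\kappa k}\le e^{-\kappa k}$ for $k\le K_+$. ∎

### A2. Proofs of Lemmas 2–4

**Lemma 2.** The case $n=0$ follows from $\ell\le1$. For $n\ge1$, the Gibbs variational principle gives $G(r)\ge-\ln(m_r/B)$, where $m_r$ is the prior mean of $\ell(\pi)$ in round $r$. Equality holds at the conditional posterior.

For $r\ge2$ the prior density of $T$ is $\alpha\,\mathrm{Poi}(r-2;\alpha T)$. Substitute $T=\ln(V/\pi)$ and note that $\ell(\pi)/\{B\pi(1-\pi)\}$ is the $\mathrm{Beta}(n,N-n)$ density. This gives $m_r=\alpha Bw(r)$. The same identity for $r=1$ is immediate.

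Since $\mathbb P(V>\pi\mid\pi)=(1-\pi)^\alpha$, summing gives $\sum_rw(r)=\mathbb E(1-\pi)^\alpha\le1$. Also $w(1)\le\mathbb E\pi=e^{-t}$. Finally, $\pi$ is distributed as an order statistic of $N-1$ uniform variables. Hence $\mathbb P(S>u)\le\mathbb P(\pi<e^{-u})\le Ne^{-u}$, which proves (6). ∎

For the next two proofs, put $W=-\ln V$, $x=W+T-t$ and $\ell^*=\ell(n/N)$. Let $\mathrm{KL}_V$ and $\mathrm{KL}_T$ be the divergences of the two factors from their priors. Stirling's formula and $n\le e^{-\kappa}N$ give

$$0\le\ln B-\ln\ell^*+s/2=O(1). \tag{8}$$

**Lemma 3.** The inequality $\ln y\ge1-1/y$ gives $\ln\ell^*-\ln\ell(\pi)\ge n(e^{-x}-1+x)$. By (8),

$$G(r)\ge n\,\mathbb E(e^{-x}-1+x)+\mathrm{KL}_V+\mathrm{KL}_T-s/2.$$

We may assume $G(r)<s/2$. Each of the three nonnegative terms on the right is then at most $L$.

Put $\delta=L^2/\sqrt n\le1$. When $|x|>\delta$ we have $e^{-x}-1+x\ge\delta^2/3$, so $q(|x|>\delta)\le\epsilon:=3L^{-3}$. By independence and Fubini's theorem, there are closed intervals $E,E'$ of length $2\delta$ with

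$$q(W\in E)\ge1-\epsilon,\qquad q(T\in E')\ge1-\epsilon.$$

Since $3\epsilon<1$, there are positive $w_0\in E$ and $\tau_0\in E'$ with $|w_0+\tau_0-t|\le\delta$.

Let $P_W$ and $P_T$ be the prior laws. Data processing gives $\mathrm{KL}_V\ge-(1-\epsilon)\ln P_W(E)-\ln2$. As $\mathrm{KL}_V\le L$, this implies $\mathrm{KL}_V\ge-\ln P_W(E)-1$. The same holds for $T$, so

$$G(r)\ge-\ln P_W(E)-\ln P_T(E')-s/2-2. \tag{9}$$

For some nonnegative $\tau\in E'$ we have $P_T(E')\le2\delta\alpha e^{-I(r-2,\alpha\tau)}$. The prior density of $W$ is $\alpha e^{-w}(1-e^{-w})^{\alpha-1}$.

If $\alpha\ge1$ or $E\subset[1,\infty)$, this density is at most 1 on $E$. Then (9) gives $G^+(r)\ge s/2-O(\ln L)$, and the conclusion holds with $\tau=t$.

Otherwise the density is decreasing, so $P_W(E)\le P_W([0,2\delta])\le(2\delta)^\alpha$. Then (9) gives $G(r)\ge\alpha s/2+I(r-2,\alpha\tau)-O(\ln L)$. In this case $0<w_0\le3$, so $t-6\le\tau\le t+3\delta$. ∎

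**Lemma 4.** Put $j=r-2$ and take $q(T)=\mathrm{Gamma}(v\tau,v)$ with $v\tau\ge1$. Its entropy is $\frac12\ln(\tau/v)+O(1)$, and $\mathbb E\ln T\ge\ln\tau-1/(v\tau)$. Stirling's formula for $j!$ gives

$$\mathrm{KL}_T\le I(j,\alpha\tau)+\tfrac12\ln(v/\tau)+j/(v\tau)+O(\ln L). \tag{10}$$

For $n\ge1$ choose $\tau=t$, $v=Ln$ and $q(V)=\mathrm{Beta}(b,\alpha)$ with $b=2\sqrt n$. Then $\mathrm{KL}_T\le I(j,\alpha t)+s/2+O(\ln L)$, and

$$\mathrm{KL}_V\le\ln\frac{\Gamma(b+\alpha)}{\Gamma(b)\Gamma(1+\alpha)}\le\frac{\alpha s}{2}+O(1).$$

Bounding the Bernoulli divergence by the chi-squared divergence gives

$$\ln\ell^*-\ln\ell(\pi)\le\frac{N(\pi-e^{-t})^2}{\pi(1-\pi)}\le n\Big(1+\frac1T\Big)(e^x+e^{-x}-2).$$

Multiplying $q(T)$ by $1/T$ gives $(t-1/v)^{-1}=O(1)$ times the $\mathrm{Gamma}(vt-1,v)$ density. Under either gamma law, $\mathbb Ee^{\pm(T-t)}=1+O((1+t)/v)=1+O(1/n)$. Moreover

$$\mathbb EV^{-1}+\mathbb EV=2+\frac{\alpha}{b-1}-\frac{\alpha}{b+\alpha}=2+O(1/n).$$

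Hence $\ln\ell^*-\mathbb E\ln\ell=O(1)$. Combining these bounds with (8) proves the first claim.

For $n=0$ choose $\tau=j/\alpha\ge2L$ and $v=L$, and let $q(V)$ be the prior. By (10), $\mathrm{KL}_T=O(\ln L)$. Convexity gives $-\ln(1-Ve^{-T})\le-e^{-T}\ln(1-V)$, so

$$-\mathbb E\ln\ell\le N\,\mathbb Ee^{-T}/\alpha\le NL(1+1/L)^{-2L^2}=o(1).\qquad∎$$

### A3. Proof of Lemma 5

The only term of $I(y,ax)$ that couples $x$ and $y$ is $-y\ln x$. By the rearrangement inequality, every coupling of a uniform $x$ with $y\sim\rho$ satisfies

$$\mathbb EI(y,ax)\ge\int_0^1I(F^{-1}(x),ax)\,dx. \tag{11}$$

**Existence.** Along a minimizing sequence, $a$ and $\|\rho\|_p$ are bounded. The laws of $(x,F^{-1}(x))$ are tight, since $I(y,z)\to\infty$ as $y\to\infty$, uniformly for bounded $z$. Fatou's lemma, weak lower semicontinuity of the $L^p$ norm and (11) show that a subsequential limit is a minimizer. It has $a>0$, because $I(y,0)=\infty$ for $y>0$.

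**Uniqueness.** The functional $\int\rho^p$ is convex under linear interpolation of quantile functions (McCann, 1997). The map $(y,a)\mapsto I(y,ax)$ is convex, and is affine only along rays from the origin. Interpolating between two minimizers therefore shows that their pairs $(a,F^{-1})$ are proportional. Along the ray $\lambda(a,F^{-1})$, the first two terms of (7) are linear in $\lambda$ and the third is a positive multiple of $\lambda^{1-p}$. The sum is strictly convex, so the minimizers coincide.

**Optimality conditions.** By Fubini's theorem,

$$J=\frac{3a}{4}+\int\Big(y\ln\frac ya-y\Big)\rho\,dy+\int(F\ln F-F+1)\,dy+\int\rho^p\,dy.$$

Differentiating in $a$ shows that the minimizing $\rho$ has mean $3a/4$.

Next perturb $\rho$ to $\rho+\epsilon(\sigma-\rho)$, where $\sigma$ is a bounded, compactly supported density with distribution function $F_\sigma$. All integrands are convex in $\epsilon$. Monotone convergence of the difference quotients gives

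$$\int\Big(y\ln\frac ya-y+p\rho^{p-1}\Big)(\sigma-\rho)\,dy+\int(F_\sigma-F)\ln F\,dy\ge0.$$

Here $\int F|\ln F|\le\int(1-F)<\infty$. The left side cannot be $-\infty$ for any $\sigma$, so $F>0$ on $(0,\infty)$. Define

$$\Phi(y)=y\ln\frac ya-y+\int_y^\infty\ln F(u)\,du,\qquad\Phi'(y)=\ln\frac{y}{aF(y)}.$$

The inequality now reads $\int(\Phi+p\rho^{p-1})(\sigma-\rho)\ge0$ for all $\sigma$. Put $\mu=\int(\Phi+p\rho^{p-1})\rho$. Then $\Phi+p\rho^{p-1}\ge\mu$ almost everywhere, with equality where $\rho>0$. That is,

$$p\rho^{p-1}=(\mu-\Phi)_+ .$$

So $\rho$ is continuous on $(0,\infty)$. Its support is bounded because $\Phi\to\infty$.

**Shape.** Let $g(y)=aF(y)-y$. On a component of $\{g>0\}$, $\Phi$ is decreasing, so $\rho$ is nondecreasing and $g$ is convex. Such a component is bounded and $g$ vanishes at both ends, which is impossible. Hence $g\le0$.

It follows that $\Phi$ is nondecreasing and $\rho$ is nonincreasing, with support $[0,Y]$ and $\rho(Y)=0$. Since $\rho$ is not constant on $(0,Y)$, its mean is less than $Y/2$. This gives $c_p<2/3$.

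As $F$ is concave, $y/F(y)$ is nondecreasing and $\Phi$ is convex. Thus $\rho^{p-1}$ is concave on $(0,Y]$. In particular $\rho$ is bounded, and $\rho(y)/(Y-y)^{1/(p-1)}$ is nondecreasing. So $\rho$ stochastically dominates the density proportional to $(Y-y)^{1/(p-1)}$ on $(0,Y)$, whose mean is $Y(p-1)/(2p-1)$. This gives the lower bound on $c_p$. ∎

### A4. Proofs of Theorems 1 and 2

We first record two bounds on (5). The Gibbs variational principle gives

$$\mathrm{KL}_\alpha\ge a_2\hat\alpha/2-a_1\ln2, \tag{12}$$

and likewise for $\gamma$. Hence $\mathrm{KL}_\alpha-K\ln(1+\hat\alpha)$ and $\mathrm{KL}_\gamma-K\,\mathbb E\ln\gamma$ are both at least $-O(L\ln L)$. The entropy of each $\varphi_k$ is at most $\ln R$. Every $Q$ therefore satisfies

$$\mathcal F\ge\sum_{k\le K_+}\sum_r\varphi_k(r)G_k^+(r)+\sum_r\mathbb E\Psi(C_r)-O(L\ln L). \tag{13}$$

Conversely, fix rounds $r_k=O(L)$ and $\alpha\in[1/L,1]$. Let $q(\gamma)$ be the prior, and let $q(\alpha)$ have mean $\alpha$ and shape $L^3$. Then $\Delta\le L^{-3}$ and $\mathrm{KL}_\alpha=O(\ln L)$, so

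$$\mathcal F\le\sum_kG_k(r_k)+\sum_r\Psi(C_r)+O(L). \tag{14}$$

For Theorem 1 we abbreviate $A=A_p$, $Y=Y_p$ and $J_*=\min J$, and let $F$ be the distribution function of $\rho_p$. Note that $\ln L\ll\Lambda\ll L$.

**An upper bound on the optimum.** Take $\alpha=A\Lambda/L$ and

$$r_k=2+\lfloor\Lambda F^{-1}(k/K_+)\rfloor\qquad(k\le K_+).$$

Spread the spare atoms evenly over the rounds between $\min(R,L)/2$ and $\min(R,L)$. These rounds contain no observed feature, and each holds $O(1)$ atoms. With the factors of Lemma 4, the spare atoms contribute $O(L\ln L)$ to (14).

By (2), $\sum_{k\le K_+}\alpha s_k/2\sim K_+\Lambda A/4$. The bound $t_k\ge\kappa k$ gives $I(r_k-2,\alpha t_k)/\Lambda\lesssim1+\ln(K_+/k)$. By dominated convergence, the average of these terms tends to $\int_0^1I(F^{-1}(x),Ax)\,dx$.

Round $j+2$ holds at most $1+K_+\int_{j/\Lambda}^{(j+1)/\Lambda}\rho_p$ observed features. Since $K_+/\Lambda\to\infty$, the inequalities of Jensen and Minkowski bound their total penalty by $K_+\Lambda(\int\rho_p^p+o(1))$. Every fit therefore has

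$$\mathcal F\le K_+\Lambda\,(J_*+o(1)). \tag{15}$$

**Part (i).** Given a fit, draw a pair $(k,r)$ with $k\le K_+$, with probability $\varphi_k(r)/K_+$. Every subsequence has a further subsequence along which $\hat\alpha L/\Lambda\to a\in[0,\infty]$ and

$$\big(t_k/L,\ r/\Lambda,\ G_k^+(r)/\Lambda\big)\Rightarrow(x,y,g)\quad\text{in }[0,1]\times[0,\infty]^2.$$

By (2), $x$ is uniform. Realize the convergence almost surely. When $0<x<1$, both $t_k/\Lambda$ and $s_k/\Lambda$ diverge. Lemma 3 and the bound $G_k^+(1)\ge t_k$ then give

$$g\ge a(1-x)/2+I(y,ax),$$

where the right side is infinite if $a$ or $y$ is. By (13), (15) and Fatou's lemma, $\mathbb Eg<\infty$. So $a<\infty$ and $y<\infty$ almost surely.

Let $\rho_N$ be the density equal to $\Lambda K_+^{-1}\sum_{k\le K_+}\varphi_k(r)$ on $((r-1)/\Lambda,r/\Lambda]$. Define the function $\sigma_N$ by the same formula with the sum over spare atoms. Jensen's inequality gives

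$$\sum_r\mathbb E\Psi(C_r)\ge K_+\Lambda\Big(\int\rho_N^p+\int\sigma_N^p\Big).$$

Thus $\rho_N$ is bounded in $L^p$, and $y$ has a density $\rho$ with $\int\rho^p\le\liminf\int\rho_N^p$. Combining (11), (13) and (15), we obtain

$$J(a,\rho)+\limsup\int\sigma_N^p\le J_* .$$

By uniqueness, $(a,\rho)=(A,\rho_p)$. This proves (i), and also shows that $\|\sigma_N\|_p\to0$.

**Part (ii).** Independence gives

$$Q(D\le y\Lambda)\le\exp\Big\{-\sum_kq(d_k>y\Lambda)\Big\}.$$

For fixed $y<Y$ the sum diverges by (i). Hence $\liminf\hat D/\Lambda\ge Y$.

Along a subsequence with $K/K_+\to1$, (4) and (i) now give $\limsup\hat\alpha\hat\gamma\le A\theta/Y$. Along a subsequence with $\liminf K/K_+>1$, the mass of $\sigma_N$ stays away from zero. By Hölder's inequality, $\int_0^y\sigma_N\to0$ for each $y$. The sum above then diverges for every $y$, so $\hat D/\Lambda\to\infty$ and $\hat\alpha\hat\gamma\to0$.

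**Part (iii).** It remains to bound $\hat D$ from above, since weak convergence allows a few distant atoms. Fix $Y<y_1<y_2<y_3$. By (i) and $K=K_+$, some round $r'\in[y_1\Lambda,y_2\Lambda]$ has $\mathbb EC_{r'}=o(K/\Lambda)$.

Fix $k$, and let a superscript $-k$ mean that atom $k$ is removed. As a function of that atom's factors, (5) is a constant plus

$$\sum_r\varphi_k(r)\{G_k(r)+M(r)+P(r)+\ln\varphi_k(r)\},$$

where

$$M(r)=\mathbb E[\Psi(C_r^{-k}+1)-\Psi(C_r^{-k})]\ge0,\qquad P(r)=r\Delta+\hat\gamma\,\mathbb E\max(r,D^{-k}).$$

The function $P$ is nondecreasing. A sum $C$ of independent Bernoulli variables satisfies $\mathbb E\exp\{C/(1+\mathbb EC)\}\le e^{e-1}$. Therefore

$$M(r')\lesssim(1+\mathbb EC_{r'})^{p-1}=o\big((K/\Lambda)^{p-1}\big)=o(\Lambda).$$

Since $\varphi_k$ is optimal, the expression in braces does not depend on $r$. Moving the atom to round $r'$, with the factors of Lemma 4, can lower $\mathcal F$ by at most 1. Hence for $r\ge r'$,

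$$\ln\varphi_k(r)\le U_k-G_k(r)+o(\Lambda),\qquad U_k:=\hat\alpha s_k/2+I(r'-2,\hat\alpha t_k). \tag{16}$$

Because $t_k\ge\kappa$, we have $U_k=O(\Lambda\ln L)$.

Now let $r\ge y_3\Lambda$ and put $H=\Lambda\ln^2L$. If $s_k\ge H$, set $t^+=t_k+3L^2/\sqrt{n_k}$ and use Lemma 3. If $s_k<H$, set $t^+=L+H$ and use (6) with $u=t^+$, noting that $\hat\alpha s_k=o(\Lambda)$.

In both cases $t^+/t_k\to1$ uniformly, and $\hat\alpha t^+\le(A+o(1))\Lambda$. Since $A<2Y/3$, it follows that $\hat\alpha t^+\le\frac23(r'-2)$. The function $I(j,z)$ decreases in $z$ for $z\le j$, so both cases give

$$G_k(r)\ge\min\big\{H/2,\ \hat\alpha s_k/2+I(r-2,\hat\alpha t^+)\big\}-o(\Lambda).$$

Using $\partial_jI(j,z)=\ln(j/z)$, we also have

$$I(r-2,\hat\alpha t^+)\ge I(r'-2,\hat\alpha t_k)-r'\ln(t^+/t_k)+(r-r')\ln\tfrac32 .$$

As $H\gg U_k+\Lambda$, (16) yields $\varphi_k(r)\le e^{-c\Lambda}$ for a constant $c>0$, uniformly in $k$ and $r\ge y_3\Lambda$. Therefore

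$$\hat D\le y_3\Lambda+KR^2e^{-c\Lambda}=y_3\Lambda+o(1).$$

Letting $y_3\downarrow Y$ gives $\hat D\sim Y\Lambda$. The other claims follow from (4) and (i). ∎

**Theorem 2.** In (14), take $\alpha=1/L$, put the observed features in round 2 and put the spare atoms in round 4. By Lemma 4, every fit has $\mathcal F\le O(L\ln L)$.

The number of features with $L/3\le t_k\le2L/3$ is of order $L$. By Lemmas 2 and 3, each has $G_k^+(r)\ge\min(\hat\alpha,1)L/6-O(\ln L)$ for every $r$. Now (13) gives $\min(\hat\alpha,1)L^2=O(L\ln L)$. ∎

### A5. Proof of Theorem 3

At the optimal $q(\gamma)$, the terms of (5) involving $\gamma$ equal $(K+b_1)\ln(\hat D+b_2)$ plus a quantity independent of $Q$. Let $\mathcal F'$ be $\mathcal F$ without that quantity. With $w_k$ as in Lemma 2, define

$$\mathcal K_k=\sum_r\varphi_k(r)\ln\frac{\varphi_k(r)}{w_k(r)}\ge0.$$

The contribution of atom $k$ to the first sum in (5) is at least $\mathcal K_k-\ln\hat\alpha$, and equality is attainable.

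For $\pi\sim\mathrm{Beta}(n_k,N-n_k)$, the beta moment formula gives, uniformly in $k$,

$$\mathbb E(\pi e^{t_k})^{\pm1/2}=O(1). \tag{17}$$

**An upper bound on the optimum.** Let $\beta=\sup_u\sum_ke^{-|u-t_k|/2}$. By (2), $1\le\beta=o(L)$. Give $q(\alpha)$ shape $L^3$ and mean $\alpha=\sqrt{L\beta}$. Then $\sqrt L\le\alpha=o(L)$ and $\beta/\alpha\to0$. Use the optimal conditional factors.

Put the $O(\ln L)$ atoms with $t_k\le2\ln L$ in round 1. Jensen's inequality under $\mathrm{Beta}(n_k+1,N-n_k)$ gives

$$-\ln w_k(1)\le t_k+\alpha\frac{n_k+1}{N-n_k}=t_k+O(\alpha e^{-\kappa k}).$$

So their terms $\mathcal K_k$ sum to $o(L)$. The penalty for round 1 is also $o(L)$.

For the other atoms, let $\varphi_k$ be $w_k$ restricted to $2\le r\le r_1:=\lceil\alpha(L+L^{2/3})\rceil$ and normalized. Note that $r_1\le L^2\le R$. In the notation of Lemma 2, these atoms satisfy

$$\mathbb E\pi\le L^{-2},\qquad\mathbb P(S\le0)\le\alpha\,\mathbb E\pi,\qquad\mathbb P(S>L+\ln L)\le1/L.$$

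Together with Chebyshev's inequality for the Poisson law, this shows that the retained mass tends to 1 uniformly. Hence $\mathcal K_k=o(1)$.

For $\alpha\ge2$, the density of $\ln(\alpha V)$ at $u$ is at most $\exp(u-e^u/2)\lesssim e^{-|u|/2}$. By (17), the density of $S$ for atom $k$ at $\tau$ is then $O(e^{-|\tau+\ln\alpha-t_k|/2})$. Since $\int_0^\infty\mathrm{Poi}(j;\alpha\tau)\,d\tau=1/\alpha$, it follows that $\max_{r\ge2}\mathbb EC_r=O(\beta/\alpha)\to0$. For $r\ge2$ we therefore have

$$\mathbb EC_r^p=\sum_k\varphi_k(r)\,\mathbb E(1+C_r^{-k})^{p-1}\le\mathbb EC_r\cdot\mathbb Ee^{(p-1)C_r}=(1+o(1))\,\mathbb EC_r .$$

Finally, $\hat D\le r_1$ and $\mathrm{KL}_\alpha+\Delta\sum_k\mathbb Ed_k=O(\alpha+\ln L)$. Every merged fit thus satisfies

$$\mathcal F'\le\xi K+K\ln L+o(L).$$

**Consequences for a fit.** Put $z=\hat\alpha L/(\hat D+b_2)$. By (4), it suffices to show that $z\to1$. Since $\sum_r\Psi(C_r)\ge\xi K$, the upper bound gives

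$$\frac1K\Big(\sum_k\mathcal K_k+\mathrm{KL}_\alpha\Big)\le\ln z+o(1). \tag{18}$$

Hence $\liminf z\ge1$. Because $z\le\hat\alpha L$, (12) and (18) also give $\hat\alpha\le L^2$ and $z\le L^3$.

Let $m=\lfloor\hat D\rfloor\ge1$ and $\epsilon_k=q(d_k>m+1)$. Markov's inequality gives $\prod_k(1-\epsilon_k)\ge1/(m+2)$, so $\sum_k\epsilon_k=O(\ln L)$. Thus $\epsilon_k\le L^{-1/2}$ for all but $o(L)$ atoms. For these atoms the log-sum inequality yields

$$\mathcal K_k\ge(1-o(1))\ln(1/\omega_k)-o(1),\qquad\omega_k:=\sum_{r\le m+1}w_k(r). \tag{19}$$

By (17), Markov's inequality and $\mathbb EV^{-1/2}\lesssim\sqrt{1+\hat\alpha}$, we have $\mathbb P(S<t_k-\sqrt L)\lesssim Le^{-\sqrt L/2}$. Let $X\sim\mathrm{Gamma}(m,\hat\alpha L)$. The identity between Poisson and gamma tails gives, for $t_k\ge\sqrt L$,

$$\omega_k\le e^{-\sqrt L/3}+\mathbb P\Big(X>\frac{t_k-\sqrt L}{L}\Big),\qquad\mathbb EX=\frac{m}{z(\hat D+b_2)}. \tag{20}$$

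Suppose that $z\to\infty$ along a subsequence. Since $m\ge1$, Chernoff's bound gives $\mathbb P(X>x)\le2e^{-xz/2}$. Applying (19) and (20) to atoms with $t_k\ge L/2$ shows that the left side of (18) is at least a constant times $\min(z,\sqrt L)$. This contradicts (18), because $z\le L^3$.

So $z$ is bounded. Pass to a subsequence along which $z\to z_\infty\ge1$, $X\Rightarrow X_\infty$, and $m$ is either constant or divergent. Fatou's lemma, (2) and (18)–(20) give

$$-\int_0^1\ln\mathbb P(X_\infty\ge x)\,dx\le\ln z_\infty. \tag{21}$$

If $m$ is constant, then $\mathbb EX_\infty<1/z_\infty$, since $b_2>0$. By Jensen's inequality the left side of (21) is at least $-\ln\mathbb EX_\infty>\ln z_\infty$, a contradiction.

Hence $m\to\infty$, and $X_\infty$ is the constant $1/z_\infty$. The left side of (21) is then finite only if $z_\infty\le1$. So $z\to1$. ∎
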